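\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\qed}{\hfill$\Box$\par\medskip}
\newenvironment{Proof}{\noindent{\sc Proof.}}{\qed}
\numberwithin{equation}{section}
\def\RR{{\mathbb R}}
\def\TT{{\mathbb T}}
\def\XX{{\mathbb X}}
\def\e{\epsilon}
\def\tn{|\!|\!|}
\def\ip#1#2{\langle #1,#2\rangle}

\title{When does minimum Sobolev norm collocation converge?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study the solution of a linear boundary value problem by minimizing a Sobolev norm of order $\beta$, subject to the equation at scattered interior nodes with spacing $h$ and to the boundary condition at nodes with spacing $\delta$. We do not assume that the solution is smooth. For the second order elliptic Dirichlet problem with smooth data, we prove that the method converges on every Lipschitz domain if and only if $h^{\beta-2}=O(\delta^{\beta-3/2})$. Thus, the boundary has to be sampled much more sparsely than the interior. We give error estimates, and find the exact threshold for each nonconvex polygon. For systems of any order $m$ and any type, we show that a limit of the computed functions solves the equation if and only if the minimal norms are $o(h^{m-\beta})$.
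\end{abstract}

\section{Introduction}

However the nodes are chosen, Lagrange interpolation diverges for some continuous function. The difficulty can be removed by letting the degree exceed the number of nodes by a fixed proportion, and Erd\H{o}s, Kro\'o and Szabados \cite{eks} found the exact conditions on the nodes under which this works. A practical way to use the extra freedom is to select the interpolant of least Sobolev norm \cite{cjm}. Chandrasekaran, Gorman and Mhaskar \cite{cgm} extended this method to Birkhoff data, that is, to values of differential operators at scattered points. They showed that data taken from a function with $\beta$ derivatives can be matched by a polynomial of comparable Sobolev norm, with degree inversely proportional to the separation of the nodes. Convergence is then deduced from the bound on the norm.

Their motivation was the numerical solution of partial differential equations \cite{cm}. One prescribes the equation at interior nodes and the boundary condition at boundary nodes, and minimizes the norm. Without a restriction on the degree, this is symmetric kernel collocation \cite{fs,gw}, and also the Gaussian process method of \cite{chos}. In this application, the function being interpolated is the unknown solution, and smooth data do not make it smooth. The method requires $\beta>2+q/2$ for a second order equation in $q$ variables, while the solution on a Lipschitz domain has in general only $3/2$ derivatives \cite{jk}.

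The convergence theorems in \cite{cgm,fs,gw,chos}, and the more recent ones in \cite{batlle,wenzel,beh}, assume that the norm being minimized is finite on a solution. The technique of \cite{nww} reaches rougher functions, but only in Sobolev spaces on which the sampled functionals are still continuous. Methods which minimize a residual, rather than match the data exactly, are analyzed under other hypotheses in \cite{bdps,piks}. These results do not tell us whether minimum norm collocation solves $-\Delta u=1$, $u|_{\partial\Omega}=0$, on a general domain.

The purpose of this paper is to answer that question. The answer depends on the relation between the interior spacing $h$ and the boundary spacing $\delta$. In every dimension, the method converges on all Lipschitz domains exactly when
$$
h^{\beta-2}=O(\delta^{\beta-3/2}).
$$
The natural choice $\delta\sim h$ violates this condition. In particular, adding correct boundary data can turn a convergent method into a divergent one. The reason is a competition between two costs. A function can satisfy the equation at all interior nodes, and violate it in between, at a cost of order $h^{2-\beta}$ in the norm. Following the true solution down to the scale $\delta$ can cost nearly $\delta^{3/2-\beta}$. We also prove, for systems of any order and type, that a comparison of this kind decides whether a limit of the method is a solution.

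Some of the mechanisms have relatives in the theory of plates. Minimization over $H^2$ misses the singular function at a reentrant corner \cite{ns}, and an oscillating boundary can turn a hinged edge into a clamped one \cite{al}. Our proofs also use one-sided mollifiers in the tradition of Friedrichs \cite{fr}, exterior poles as in the method of fundamental solutions, dual singular functions \cite{gr}, and the localization of energy familiar from homogenization \cite{tartar}. The local dual functions of Lemma~\ref{bump} are modelled on those of \cite{cgm}.

We state the results in Section~\ref{mainsect}, and list the assumptions and the facts quoted from the literature in Section~\ref{asssect}. Sections~\ref{prepsect}--\ref{approxsect} contain the tools, and Section~\ref{pfsect} the proofs of the main theorems.

\section{Main results}\label{mainsect}

Let $q\ge2$, and let $\XX$ be either $\RR^q$ or $\TT^q=\RR^q/(2\pi\mathbb Z^q)$. Let $\Omega$ be a connected Lipschitz domain with closure in $(-\pi,\pi)^q$. We write $\|\cdot\|_s$ for the norm of $H^s(\Omega)$, so that $\|\cdot\|_0$ is the $L^2(\Omega)$ norm, and $\|\cdot\|_\partial$ for the norm of $L^2(\partial\Omega)$. Let $b$ be a mask of type $\beta$ (see Section~\ref{asssect}). We define $v^{(b)}$ by $b(|\xi|)\widehat{v^{(b)}}(\xi)=\hat v(\xi)$, and put
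$$
\ip vw=\int_\XX v^{(b)}w^{(b)},\qquad \tn v\tn=\ip vv^{1/2}.
$$
This is an equivalent norm on $H^\beta(\XX)$.

\begin{definition}
Let $Y_n\subset\Omega$ and $Z_n\subset\partial\Omega$ be finite sets, and let $h_n,\delta_n\to0$. We say that $Y_n$ has spacing $h_n$ if each point of $Y_n$ is at distance at least $h_n$ from all other points of $Y_n\cup Z_n$, and each point of $\Omega$ is within $Kh_n$ of $Y_n$. We say that $Z_n$ has spacing $\delta_n$ if its points are at least $\delta_n$ apart, and each point of $\partial\Omega$ is within $K\delta_n$ of $Z_n$. Here $K$ is any constant independent of $n$.
\end{definition}

Such nodes exist for any spacings: take maximal separated subsets of $\partial\Omega$ and of $\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)\ge h_n\}$.

\medskip\noindent
\textbf{Constant convention.} \emph{The letter $c$ denotes positive constants which may change from one occurrence to the next. They may depend on the domain, the operators, the mask, $K$ and the data $f,g$, but not on $n$. We write $A\sim B$ if $A\le cB$ and $B\le cA$. We always take $n$ large, and often omit it from $h_n,\delta_n,Y_n,Z_n$.}
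\medskip

We begin with the Dirichlet problem
\begin{equation}\label{dirichlet}
Lu=f\ \mbox{ in }\Omega,\qquad u=g\ \mbox{ on }\partial\Omega,
\end{equation}
where $L$ is a second order elliptic operator as in (\ref{ellop}), $\beta>2+q/2$, $f\in H^{\beta-2}(\Omega)$ and $g\in H^\beta(\XX)$. Let $u\in H^1(\Omega)$ be the weak solution. The \emph{collocation solution} $u_n$ is the unique solution in $H^\beta(\XX)$ of the problem
\begin{equation}\label{msn}
\mbox{minimize }\tn v\tn\quad\mbox{subject to}\quad Lv=f\mbox{ on }Y_n,\quad v=g\mbox{ on }Z_n.
\end{equation}
We call a sequence of functions satisfying these constraints \emph{near-minimal} if their norms in $H^\beta(\Omega)$ are within a constant factor of the least possible. The collocation solutions are near-minimal.

\begin{example}{\rm
If $\XX=\RR^q$ and $b(t)=(1+t^2)^{-\beta/2}$, then (\ref{msn}) is symmetric collocation with a Mat\'ern kernel. Any other kernel with native space $H^\beta(\RR^q)$ gives near-minimal solutions. If $\XX=\TT^q$, one may follow \cite{cgm} and minimize over trigonometric polynomials. This too gives near-minimal solutions, once the degree exceeds a constant multiple of $1/\min(h_n,\delta_n)$; see Lemma~\ref{polylemma}.
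}\end{example}

Our main theorem is a necessary and sufficient condition on the spacings.

\begin{theorem}\label{maintheo}
Let $\beta>2+q/2$, and let $h_n,\delta_n$ be positive sequences tending to $0$. The following are equivalent.

{\rm (a)} $\sup_n h_n^{\beta-2}\delta_n^{3/2-\beta}<\infty$.

{\rm (b)} For every $\Omega$, $L$, $f$, $g$ as above, and all nodes with spacings $h_n,\delta_n$, we have $\|u_n-u\|_1\to0$.

If {\rm (a)} fails, there is a $C^1$ domain, arbitrarily close in $C^1$ to the unit ball, with the following property. For $L=-\Delta$, $f=1$, $g=0$, and all nodes with these spacings, $\|\nabla u_n\|_\partial\to0$ along a subsequence, and $u_n$ does not converge to $u$ even in the sense of distributions.
\end{theorem}

The sufficiency is a consequence of an error estimate. We write $B^t$ for the Nikolskii space $B^t_{2,\infty}(\Omega)$, which contains $H^t(\Omega)$.

\begin{theorem}\label{ratetheo}
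For the problem (\ref{dirichlet}) and nodes with any spacings,
\begin{equation}\label{rate1}
\|u_n-u\|_1=o\bigl(\delta_n^{1/2}+h_n^{\beta-2}\delta_n^{3/2-\beta}\bigr).
\end{equation}
If $u\in B^t$ with $q/2<t<\beta$, or if $u\in H^\beta(\Omega)$ and $t=\beta$, then
\begin{equation}\label{rate2}
\|u_n-u\|_1\le c\bigl(\delta_n^{t-1}+h_n^{\beta-2}\delta_n^{t-\beta}\bigr).
\end{equation}
\end{theorem}

Both theorems will be proved for arbitrary near-minimal solutions. The rule $\delta_n^{\beta-1}\sim h_n^{\beta-2}$ needs no knowledge of the domain or of $u$. It gives the error $o(\delta_n^{1/2})$ in all cases, $O(\delta_n^{t-1})$ in the situation of (\ref{rate2}), and the familiar order $h_n^{\beta-2}$ when $u\in H^\beta(\Omega)$.

On a nonconvex polygon, the second term in (\ref{rate2}) describes the exact threshold.

\begin{theorem}\label{polytheo}
Let $\Omega\subset\RR^2$ be a polygon with largest interior angle $\pi/\alpha$, where $1/2<\alpha<1$. Let $L=-\Delta$, $g=0$, $f\ge0$, $f\not\equiv0$, and put $\theta_n=h_n^{\beta-2}\delta_n^{1+\alpha-\beta}$. Then the collocation solutions satisfy
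\begin{equation}\label{normorder}
h_n^{\beta-2}\tn u_n\tn\sim\min(1,\theta_n),
\end{equation}
and $\|u_n-u\|_1\to0$ if and only if $\theta_n\to0$. The sequence $\{u_n\}$ is always precompact in $H^1_{\rm loc}(\Omega)$. If $\inf\theta_n>0$, then each of its limit points $u^*$ satisfies $-\Delta u^*\ne f$ almost everywhere in $\Omega$.
\end{theorem}

For instance, let $q=2$ and $\beta=4$. Convergence on all domains is equivalent to $\delta_n\ge ch_n^{4/5}$, and convergence on an L-shaped domain to $\delta_n/h_n^{6/7}\to\infty$.

Theorem~\ref{polytheo} rests on a principle which has nothing to do with ellipticity. Let now $L=(L_1,\dots,L_R)$ be any system of order $m\ge1$ with independent principal parts (see Section~\ref{asssect}), and let $\beta>m+q/2$. At each point of $Z_n$, let any homogeneous linear conditions on the derivatives of order at most $m$ be given, and let $V_n\subset H^\beta(\XX)$ be the subspace they define. We assume that $Y_n$ has spacing $h_n$, and nothing further about $Z_n$. For $f\in C(\overline\Omega;\RR^R)$ and $g\in H^\beta(\XX)$, let $u_n$ minimize $\tn v\tn$ over all $v\in g+V_n$ with $Lv=f$ on $Y_n$. We write
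$$
\gamma=\beta-m,\qquad e_n=h_n^\gamma\tn u_n\tn,\qquad
d_n=\inf_{w\in g+V_n}\bigl\{\|Lw-f\|_0+h_n^\gamma\tn w\tn\bigr\}.
$$

\begin{theorem}\label{gentheo}
{\rm (a)} The sequence $e_n$ is bounded, and
\begin{equation}\label{residual}
\|Lu_n-f\|_0\le ce_n+o(1),\qquad e_n\le cd_n+o(1).
\end{equation}
In particular, $e_n\to0$ if and only if $d_n\to0$.

{\rm (b)} Suppose that, along a subsequence, $u_n\to u^*$ in $H^{m-1}_{\rm loc}(\Omega)$ and $e_n\to e$. Then $\rho=f-Lu^*$ is in $L^2(\Omega)$. There is a solution $\Lambda\in L^2(\Omega;\RR^R)$ of the adjoint equation $L^*\Lambda=0$ such that
\begin{equation}\label{structure}
e^2=\int_\Omega\Lambda\cdot(f-Lg),\qquad |\Lambda|^2+|\rho|^2\le c\,\Lambda\cdot\rho\quad\mbox{a.e. in }\Omega.
\end{equation}
Consequently, $Lu^*=f$ if and only if $e=0$.
\end{theorem}

In \cite{cgm}, convergence is derived from the boundedness of the minimal norms. Theorem~\ref{gentheo} shows that the exact requirement is $\tn u_n\tn=o(h_n^{m-\beta})$. We note that $e_n$ is known once $u_n$ has been computed.

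When the boundary is sampled at least as densely as the interior, the criterion can be expressed without reference to the nodes. Consider finitely many boundary conditions $B_j(u-g)=0$ on $\Gamma_j$. Here $B_j$ has smooth coefficients and order $\mu_j<m$, and $\Gamma_j\subset\partial\Omega$ is a relatively compact Lipschitz subdomain of a smooth hypersurface. Let $V_n$ be defined by imposing the $j$-th condition at nodes in $\Gamma_j$ such that each point of $\Gamma_j$ is within $Kh_n$ of one of them. Put
$$
[w]=\sum_j\|B_jw\|_{H^{m-\mu_j-1/2}(\Gamma_j)},\qquad V=\{w\in H^\beta(\XX):[w]=0\}.
$$
Following Friedrichs \cite{fr}, we call $u$ a \emph{strong solution} if there are $w_k\in g+V$ with $\|w_k-u\|_{m-1}\to0$ and $\|Lw_k-f\|_0\to0$.

\begin{cor}\label{strongcor}
Assume that $\|w\|_{m-1}\le c(\|Lw\|_0+[w])$ for all $w\in H^\beta(\XX)$.

{\rm (a)} If there is a strong solution $u$, then $\|u_n-u\|_{m-1}\to0$.

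{\rm (b)} Assume also that $\inf_{v\in V}\|w-v\|_m\le c[w]$ for all $w\in H^\beta(\XX)$, as is the case for a normal system of boundary operators on a smooth boundary. If a subsequence of $u_n$ converges in $H^{m-1}_{\rm loc}(\Omega)$ to a solution of $Lu=f$, then this solution is strong.
\end{cor}

\begin{example}{\rm
Consider the wave equation in $\Omega=D\times(0,T)$, with $D$ smooth and with zero initial and lateral Dirichlet data. The a priori estimate is contained in \cite{llt}. Right hand sides in $C_c^\infty(\Omega)$ have smooth solutions, so every continuous $f$ has a strong solution. Hence, collocation at scattered space-time nodes converges in $H^1(\Omega)$ for every $f\in C(\overline\Omega)$, with no compatibility conditions.
}\end{example}

\section{Assumptions}\label{asssect}

\subsection{The space}

A \emph{mask of type $\beta$} is a positive continuous function $b$ on $[0,\infty)$ such that $b(t)\sim(1+t)^{-\beta}$, and $b(t+r)/b(t)\to1$ as $t\to\infty$, locally uniformly in $r$. The masks of \cite{cgm} have these properties.

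We fix a Stein extension operator $E$, bounded from $H^s(\Omega)$ to $H^s(\RR^q)$ for all $s\ge0$. We may assume that the extensions are supported in a fixed compact subset of $(-\pi,\pi)^q$, so that they are also functions on $\TT^q$. For functions on the nodes, we write
$$
\ip a{a'}_Y=h^q\sum_{y\in Y}a(y)\cdot a'(y),\qquad \|a\|_Y^2=\ip aa_Y,\qquad
\|a\|_Z^2=\delta^{q-1}\sum_{z\in Z}|a(z)|^2 .
$$
For $s>q/2$ and $F\in H^s(\Omega)$, we have
\begin{equation}\label{sampling}
\|F\|_Y\le c(\|F\|_0+h^s\|F\|_s),\qquad \|F\|_0\le c\bigl(h^s\|F\|_s+\max_Y|F|\bigr).
\end{equation}
The first inequality follows from the Sobolev embedding on unit cubes, applied to $EF(h\,\cdot)$, and holds for any $h$-separated subset of $\overline\Omega$. The second is the sampling inequality of \cite{alt}. It holds in every dimension, and needs no separation.

Let $F\in C(\overline\Omega)$ be fixed, and $F_n\in H^s(\Omega)$. Approximating $F$ uniformly by smooth functions, we deduce from (\ref{sampling}) that
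\begin{align}
\|F_n-F\|_Y&\le c(\|F_n-F\|_0+h^s\|F_n\|_s)+o(1),\label{samp1}\\
\|F_n-F\|_0&\le ch^s\|F_n\|_s+o(1)\qquad\mbox{if $F_n=F$ on $Y_n$.}\label{samp2}
\end{align}
Here $c$ is independent of $F$, and the terms $o(1)$ are independent of $F_n$.

\subsection{The operators}

In Theorem~\ref{gentheo}, the unknown may be vector valued, and
$$
L_kv=\sum_{|{\bf j}|\le m}a_{k,{\bf j}}(x)\cdot D^{\bf j}v,\qquad k=1,\dots,R,
$$
with real coefficients which are smooth near $\overline\Omega$. We say that the principal parts are \emph{independent} if the $R$ vectors $(a_{k,{\bf j}}(x))_{|{\bf j}|=m}$ are linearly independent for each $x\in\overline\Omega$. For one equation, this only means that the leading coefficients have no common zero.

In (\ref{dirichlet}), the unknown is scalar, and
\begin{equation}\label{ellop}
Lv=-\operatorname{div}(A\nabla v)+{\bf a}\cdot\nabla v+a_0v .
\end{equation}
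We assume that near $\overline\Omega$ the coefficients are real and smooth, $A$ is symmetric and positive definite, and $a_0\ge0$. We will use the following known facts.

\begin{enumerate}
\item The Dirichlet problem is uniquely solvable, and \cite[Chapter~8]{gt}
\begin{equation}\label{energy}
\|w\|_1\le c\bigl(\|Lw\|_0+\|w\|_{H^{1/2}(\partial\Omega)}\bigr),\qquad w\in H^2(\Omega).
\end{equation}

\item The solution of (\ref{dirichlet}) is in $H^{3/2}(\Omega)$, and for $w\in H^2(\Omega)$,
\begin{equation}\label{jkest}
\|w\|_{3/2}+\|Lw\|_0\sim\|w\|_\partial+\|\nabla w\|_\partial+\|Lw\|_0 .
\end{equation}
See \cite{jk} for the Laplacian, and \cite{bgm} for Laplace--Beltrami operators. Our $L$ differs from such an operator by terms of order at most one, which are controlled by (\ref{energy}).

\item We extend $L$ to an operator of the same kind on $\TT^q$, with $a_0\not\equiv0$. By the maximum principle and the Fredholm alternative, $L:H^{s+2}(\TT^q)\to H^s(\TT^q)$ is an isomorphism for all real $s$. Its inverse is a classical pseudodifferential operator of order $-2$. Hence (see \cite[Chapter~7]{taylor}), the kernel $G$ of $L^{-1}$ satisfies
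\begin{equation}\label{green}
\begin{split}
|\nabla_x^k\nabla_y^3G(x,y)|&\le c_k|x-y|^{-q-1-k},\qquad k\ge0,\\
\bigl|\nabla_y^3\bigl(G(x,y)-\Phi_x(y-x)\bigr)\bigr|&\le c|x-y|^{-q},
\end{split}
\end{equation}
for $x\ne y$ near $\overline\Omega$. Here $\Phi_x$ is the standard fundamental solution of the principal part of $L$, frozen at $x$.
\end{enumerate}

\section{Preparatory results}\label{prepsect}

\subsection{The interior nodes}

The first lemma gives the cost of prescribing arbitrary values of $Lv$ on $Y_n$.

\begin{lemma}\label{bump}
There is a linear map $J_n$, from $\RR^R$-valued functions on $Y_n$ to smooth functions vanishing near $Z_n$, with the following properties. On $Y_n$, we have $LJ_na=a$, and all derivatives of $J_na$ of order less than $m$ vanish. Moreover, $h^\gamma\tn J_na\tn\le c\|a\|_Y$.
\end{lemma}

\begin{Proof}
Since the principal parts are independent, we can choose homogeneous polynomials $P_y$ of degree $m$, linearly in $a(y)$ and with coefficients bounded by $c|a(y)|$, such that $L(P_y(\cdot-y))(y)=a(y)$. Let $\chi$ be smooth, equal to $1$ near $0$, and supported in $|x|\le1/3$. Put
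$$
J_na(x)=\sum_{y\in Y}P_y(x-y)\chi((x-y)/h).
$$
The terms have disjoint supports. So the $H^k(\XX)$ norm of $J_na$ is at most $ch^{m-k}\|a\|_Y$ for each integer $k\ge0$. The case $k=\beta$ follows by interpolation.
\end{Proof}

The next lemma is a variant of \cite[Theorem~2.2]{cgm}, in which different operators are prescribed at different nodes.

\begin{lemma}\label{polylemma}
Let $\XX=\TT^q$ and $\eta=\min(h,\delta)$. If $N\eta$ exceeds a suitable constant, then the constraints in (\ref{msn}) are satisfied by a trigonometric polynomial $P$ of degree less than $N$ with $\tn P\tn\le2\tn u_n\tn$.
\end{lemma}

\begin{Proof}
Let $\mathcal Dv=(\eta^2Lv|_Y,v|_Z)$, normed by $\eta^{q/2}$ times the Euclidean norm. The preceding construction at the scale $\eta$, with constants in place of $P_y$ at the points of $Z$, gives a right inverse $J$ of $\mathcal D$ with norm at most $c\eta^{-\beta}$. Let $S_N$ be the Fourier projection on the frequencies $|\xi|<N$, and fix $s\in(2+q/2,\beta)$. By the first inequality in (\ref{sampling}), the operator $T=J\mathcal D(I-S_N)$ has norm at most $c(N\eta)^{s-\beta}\le1/2$. Since $\mathcal D(I-T)=\mathcal DS_N$, we may take $P=S_N(I-T)^{-1}u_n$.
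\end{Proof}

Although the inner product is not local, cutoff functions can be moved across it in the limit.

\begin{lemma}\label{commlemma}
Let $\phi\in C_c^\infty(\Omega)$. If $U_n\to0$ weakly in $H^\beta(\XX)$, and $W_n$ is bounded there, then $\ip{U_n}{\phi W_n}-\ip{\phi U_n}{W_n}\to0$.
\end{lemma}

\begin{Proof}
Let $Tv=(\phi v)^{(b)}-\phi v^{(b)}$. The difference in question is $\int U_n^{(b)}TW_n-\int W_n^{(b)}TU_n$, so it is enough to show that $T:H^\beta\to L^2$ is compact. Up to a constant, the map $\widehat{v^{(b)}}\mapsto\widehat{Tv}$ has the kernel
$$
\hat\phi(\xi-\zeta)\bigl(b(|\zeta|)/b(|\xi|)-1\bigr).
$$
This is dominated by a rapidly decreasing function of $\xi-\zeta$, and tends to $0$ as $\zeta\to\infty$ with $\xi-\zeta$ fixed. The part with $|\zeta|\le N$ is a Hilbert--Schmidt kernel. The norm of the remaining part tends to $0$ as $N\to\infty$, by Young's inequality and dominated convergence.
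\end{Proof}

\subsection{The boundary nodes}

A Lipschitz boundary is too rough for the usual high order sampling inequalities. We work instead with the quantities
$$
M_{k,\ell}(w)=\left(\int_{\partial\Omega}\sup_{|y-x|\le\ell}|\nabla^kEw(y)|^2\,dS(x)\right)^{1/2},\qquad 0<\ell\le1.
$$

\begin{lemma}\label{maxlemma}
Let $k\ge0$ be an integer, $0\le r<k+1/2$, and $s>k+q/2$. For $\ell,\lambda\in(0,1]$,
\begin{equation}\label{maxest}
\ell^{k+1/2}M_{k,\ell}(w)\le c\bigl(\lambda^{k+1/2-r}\ell^r\|w\|_r+\lambda^{k+1/2-s}\ell^s\|w\|_s\bigr).
\end{equation}
\end{lemma}

\begin{Proof}
Let $Ew=\sum_{j\ge0}W_j$ be a Littlewood--Paley decomposition. Partition $\RR^q$ into cubes $Q$ of side $d=\max(\ell,2^{-j})$. The part of $\partial\Omega$ in each cube has measure at most $cd^{q-1}$. By the Plancherel--P\'olya and Bernstein inequalities,
$$
\int_{\partial\Omega}\sup_{|y-x|\le\ell}|\nabla^kW_j(y)|^2dS(x)\le cd^{q-1}\sum_Q\sup_Q|\nabla^kW_j|^2\le cd^{q-1}2^{j(q+2k)}\|W_j\|_{L^2}^2 .
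$$
Hence, the left hand side of (\ref{maxest}) is at most
$$
c\sum_j(2^j\ell)^{k+1/2}(1+2^j\ell)^{(q-1)/2}\|W_j\|_{L^2}.
$$
We use $\|W_j\|_{L^2}\le c2^{-jr}\|w\|_r$ if $2^j\ell\le\lambda$, and $\|W_j\|_{L^2}\le c2^{-js}\|w\|_s$ otherwise, and sum the geometric series.
\end{Proof}

\begin{prop}\label{stabprop}
Let $L$ be as in (\ref{ellop}), and let $Z$ have spacing $\delta$. If $w\in H^\beta(\Omega)$ vanishes on $Z$, then
$$
\|w\|_1\le c\bigl(\|Lw\|_0+\delta^{\beta-1}\|w\|_\beta\bigr).
$$
\end{prop}

\begin{Proof}
Let $\ell=K\delta$. Then $\|w\|_\partial\le\ell M_{1,\ell}(w)$ and $\|\nabla w\|_\partial\le M_{1,\ell}(w)$. By interpolation on $\partial\Omega$ and (\ref{maxest}),
$$
\|w\|_{H^{1/2}(\partial\Omega)}\le c\ell^{1/2}M_{1,\ell}(w)\le c\lambda^{1/2}\|w\|_1+c\lambda^{3/2-\beta}\delta^{\beta-1}\|w\|_\beta .
$$
We substitute this in (\ref{energy}), and fix $\lambda$ so small that the term with $\|w\|_1$ can be absorbed.
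\end{Proof}

\subsection{A rough perturbation of the ball}\label{roughsect}

Here we construct the domain for Theorem~\ref{maintheo}. Let $\e_0>0$ be small, $\e_k=2^{-k}\e_0$, and $\ell_0=1$. Let $n_1<n_2<\cdots$ increase so fast that
\begin{equation}\label{sparse}
\ell_k:=\delta_{n_k}/\e_k\le\e_k^2\ell_{k-1},\qquad k\ge1.
\end{equation}
We define
\begin{equation}\label{roughdomain}
\Theta(x)=\sum_{j=1}^q2^j\cos x_j,\quad F(x)=|x|^2-1+\sum_{k=1}^\infty\e_k\ell_k\Theta(x/\ell_k),\quad\Omega=\{F<0\}.
\end{equation}
The series has $C^1$ norm $O(\e_0)$. So $\Omega$ is a $C^1$ domain, as close to the unit ball as we wish. The next lemma says that the boundary nodes cannot lie too close to a hyperplane.

\begin{lemma}\label{thicklemma}
Let $Z_n\subset\partial\Omega$ have spacing $\delta_n$. For all large $k$, all $x\in\partial\Omega$, and all affine functions $P$,
$$
\e_k\ell_k|\nabla P|\le c\max\{|P(z)|:z\in Z_{n_k},\ |z-x|\le\ell_k\}.
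$$
\end{lemma}

\begin{Proof}
Suppose not. Then, along a subsequence, there are $x_k\in\partial\Omega$ and affine functions $P_k$ with $|\nabla P_k|=1$ such that $P_k=o(\e_k)$ uniformly on
$$
\Xi_k=\{\xi:|\xi|\le1,\ x_k+\ell_k\xi\in Z_{n_k}\}.
$$
Let $F_{k-1}$ be $F$ with the series stopped after $k-1$ terms, $\nu_k=\nabla F_{k-1}(x_k)$, and $\omega_k=x_k/\ell_k$. Then $1\le|\nu_k|\le3$ and $|\nabla^2F_{k-1}|\le c/\ell_{k-1}$. Since $F(x_k)=0$, (\ref{sparse}) gives
\begin{equation}\label{blowup}
\ell_k^{-1}F(x_k+\ell_k\xi)=\nu_k\cdot\xi+\e_k\bigl(\Theta(\omega_k+\xi)-\Theta(\omega_k)\bigr)+O(\e_k^2),\qquad|\xi|\le2.
\end{equation}
Write $P_k(\xi)=a_k\nu_k\cdot\xi+Q_k(\xi)$ with $\nabla Q_k\perp\nu_k$. We may assume that $\nu_k\to\nu$, $a_k\to a$, and $\omega_k\to\omega$ modulo $2\pi\mathbb Z^q$. By (\ref{blowup}), and because $\delta_{n_k}/\ell_k\to0$, the sets $\Xi_k$ converge in the Hausdorff metric to the closed unit ball $D$ of $\nu^\perp$.

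The left hand side of (\ref{blowup}) vanishes on $\Xi_k$. Therefore,
$$
Q_k(\xi)/\e_k=a_k\bigl(\Theta(\omega_k+\xi)-\Theta(\omega_k)\bigr)+o(1),\qquad\xi\in\Xi_k .
$$
It follows that the coefficients of $Q_k/\e_k$ are bounded. So $\nabla Q_k\to0$, and hence $a\ne0$. Passing to the limit, we find that $\Theta(\omega+\cdot)$ is affine on $D$.

Let $\tau$ be a unit vector in $\nu^\perp$. The bounded analytic function $t\mapsto\sum_j2^j\cos(\omega_j+t\tau_j)$ is affine near $0$, and hence constant; here $\omega_j,\tau_j$ denote coordinates. But if $j$ is the largest index with $\tau_j\ne0$, then the coefficient of $e^{it\tau_j}$ has modulus at least $(2^j-\sum_{1\le i<j}2^i)/2>0$. This is a contradiction.
\end{Proof}

\section{Integral representation}

In this section, $\Omega$ is the polygon of Theorem~\ref{polytheo}. We show that a function of moderate norm which vanishes on $Z$ nearly satisfies a constraint that the true solution violates.

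Let $(r,\varphi)$, $0<\varphi<\pi/\alpha$, be polar coordinates at a vertex $0$ with the largest angle. Let $\zeta(r)$ be a smooth nonnegative cutoff function with small support, equal to $1$ near $0$, and put $p_0=\zeta r^{-\alpha}\sin\alpha\varphi$. Then $\Delta p_0$ is bounded, and vanishes near $0$. Let $p_1\in H^1_0(\Omega)$ solve $\Delta p_1=-\Delta p_0$. The dual singular function $p=p_0+p_1$ is harmonic, unbounded, and in $L^2(\Omega)$. Since $p_0\ge0$ and $p_1$ vanishes continuously on $\partial\Omega$, the maximum principle shows that $p>0$ in $\Omega$.

\begin{prop}\label{dualprop}
If $Z$ has spacing $\delta$, and $w\in H^\beta(\Omega)$ vanishes on $Z$, then
$$
\left|\int_\Omega p\,\Delta w\right|\le c\delta^{\beta-1-\alpha}\|w\|_\beta .
$$
\end{prop}

\begin{Proof}
Let $v=w-w(0)\in C^2(\overline\Omega)$, and let $\tilde v$ be the harmonic function with the same boundary values. We claim that
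\begin{equation}\label{intrep}
\int_\Omega p\,\Delta w=\alpha\int_{\partial\Omega}\zeta r^{-1-\alpha}v\,dS+\int_\Omega\tilde v\,\Delta p_0 .
\end{equation}
Apply Green's formula to $p_0$ and $v$ on $\Omega\cap\{r>\e\}$. The arc $r=\e$ contributes $O(\e^{1-\alpha})$. On the two sides, $p_0=0$, and its outer normal derivative is $-\alpha\zeta r^{-1-\alpha}$. Thus,
$$
\int_\Omega p_0\Delta v=\int_\Omega v\Delta p_0+\alpha\int_{\partial\Omega}\zeta r^{-1-\alpha}v\,dS.
$$
Also, $\int p_1\Delta v=-\int\nabla p_1\cdot\nabla(v-\tilde v)=-\int(v-\tilde v)\Delta p_0$. Adding the two identities gives (\ref{intrep}).

We may assume that $\|w\|_\beta=1$. On each side $I$ of the polygon, $\|w\|_{H^{\beta-1/2}(I)}\le c$, and every point is within $c\delta$ of a zero of $w$ in $I$. The univariate sampling inequality gives $\|w\|_{L^2(I)}\le c\delta^{\beta-1/2}$. By the Gagliardo--Nirenberg inequality, $|w|\le c\delta^{\beta-1}$ and $|w'|\le c\delta^{\beta-2}$ on $I$. So $|\tilde v|\le c\delta^{\beta-1}$ in $\Omega$, and $|v|\le c\delta^{\beta-2}\min(r,\delta)$ on the two sides through $0$. Since $\int_0^\infty r^{-1-\alpha}\min(r,\delta)\,dr=c\delta^{1-\alpha}$, the estimate follows from (\ref{intrep}).
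\end{Proof}

\section{An approximation result}\label{approxsect}

We return to the problem (\ref{dirichlet}) on a general Lipschitz domain. We will construct a smooth function which satisfies the equation everywhere in $\Omega$, and the boundary condition at the nodes. Its norm is therefore independent of the interior nodes.

\begin{theorem}\label{feasible}
Let $Z_n$ have spacing $\delta_n$. There are $v_n\in H^\beta(\Omega)$ with $Lv_n=f$ in $\Omega$ and $v_n=g$ on $Z_n$, such that
\begin{equation}\label{feasest}
\|v_n-u\|_1+\delta^{\beta-1}\|v_n\|_\beta=o(\delta^{1/2}).
\end{equation}
If $u\in B^t$ with $q/2<t<\beta$, the left hand side is at most $c\delta^{t-1}$.
\end{theorem}

The proof has two ingredients: approximation by smooth solutions of the homogeneous equation, and interpolation by them.

\begin{prop}\label{mollprop}
There are linear operators $\sigma_\delta:L^2(\Omega)\to H^\beta(\Omega)$, $0<\delta\le1$, such that $L\sigma_\delta H=0$ in $\Omega$ whenever $LH=0$ in $\Omega$. For $0\le r\le s\le\beta$ and all $H$,
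\begin{equation}\label{jackson}
\|H-\sigma_\delta H\|_r\le c\delta^{s-r}\|H\|_s,\qquad\|\sigma_\delta H\|_s\le c\delta^{r-s}\|H\|_r .
\end{equation}
\end{prop}

\begin{Proof}
Since $\Omega$ is Lipschitz, we can cover $\TT^q$ by finitely many open sets $O_i$, each having an open truncated cone $C_i$ with vertex $0$ such that $x+C_i$ misses $\Omega$ for all $x\in O_i\setminus\Omega$. Let $\{\chi_i\}$ be a subordinate partition of unity. Choose $\kappa_i\in C_c^\infty(C_i)$ with integral $1$ and vanishing moments of orders $1,\dots,\lceil\beta\rceil$. With $\kappa_{i,\delta}=\delta^{-q}\kappa_i(\cdot/\delta)$, we define
$$
\sigma_\delta H=L^{-1}\sum_i\kappa_{i,\delta}*(\chi_iLEH).
$$
If $LH=0$ in $\Omega$, then $\chi_iLEH$ is supported in $O_i\setminus\Omega$, so the sum vanishes in $\Omega$. Further,
$$
EH=L^{-1}\sum_i\chi_iLEH,\quad|\hat\kappa_i(\xi)-1|\le c\min(1,|\xi|^\beta),\quad|\hat\kappa_i(\xi)|\le c(1+|\xi|)^{-\beta}.
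$$
So (\ref{jackson}) follows from Parseval's identity and the mapping properties of $L$ and $L^{-1}$.
\end{Proof}

\begin{prop}\label{poleprop}
For every $a:Z\to\RR$, there is $\Psi\in C^\infty(\overline\Omega)$ with $L\Psi=0$ in $\Omega$, $\Psi=a$ on $Z$, and $\|\Psi\|_s\le c\delta^{1/2-s}\|a\|_Z$ for $0\le s\le\beta$.
\end{prop}

\begin{Proof}
By the uniform exterior cone condition, there are unit vectors $\nu_z$ such that $|x-z-r\nu_z|\ge c(r+|x-z|)$ for $x\in\overline\Omega$, $z\in Z$ and small $r>0$. As a function of $r$, $\Phi_z(r\nu_z)$ is a multiple of $r^{2-q}$ if $q\ge3$, and a multiple of $\log r$ plus a constant if $q=2$. The multiple is bounded away from $0$. So (\ref{green}) gives $|\partial_r^3G(z,z+r\nu_z)|\sim r^{-q-1}$ for small $r$. Put
$$
\psi_z(x)=\frac{\partial_r^3G(x,z+r\nu_z)}{\partial_r^3G(z,z+r\nu_z)},\qquad\omega_z(x)=(1+|x-z|/r)^{-q-1}.
$$
Then $L\psi_z=0$ in $\Omega$, $\psi_z(z)=1$, and $|\nabla^k\psi_z|\le c_kr^{-k}\omega_z$ on $\overline\Omega$.

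Take $r=\e\delta$. The row and column sums of the moduli of the off-diagonal entries of the matrix $(\psi_z(z'))$ are at most $c\e^{q+1}$. We fix $\e$ so that this is at most $1/2$. Then there is $\Psi=\sum_zt_z\psi_z$ with $\Psi=a$ on $Z$ and $\sum t_z^2\le4\sum a(z)^2$. Since $\sum_z\omega_z\le c$ and $\int\omega_z\le c\delta^q$, the Schwarz inequality gives, for each integer $k\ge0$,
$$
\|\Psi\|_k^2\le c\delta^{-2k}\int_\Omega\sum_zt_z^2\omega_z\le c\delta^{1-2k}\|a\|_Z^2 .
$$
The other values of $s$ follow by interpolation.
\end{Proof}

\noindent\textsc{Proof of Theorem~\ref{feasible}.}
Let $w_0=L^{-1}Ef\in H^\beta$, and put
$$
u_\delta=w_0+\sigma_\delta(u-w_0),\qquad W_\delta=u_\delta-g,\qquad v_n=u_\delta-\Psi,
$$
where $\Psi$ interpolates $W_\delta$ on $Z$ as in Proposition~\ref{poleprop}. Then $Lv_n=f$ in $\Omega$, and $v_n=g$ on $Z$. The main task is to estimate $\|W_\delta\|_Z$. The surface balls of radius $\delta/2$ about the nodes are disjoint, so that
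\begin{equation}\label{nodal}
\|W_\delta\|_Z^2\le c\int_{\partial\Omega}\max_{z\in\partial\Omega,\ |z-x|\le\delta}|W_\delta(z)|^2\,dS(x).
\end{equation}

Suppose first that $u\in B^t$, $q/2<t<\beta$. Real interpolation in (\ref{jackson}) gives $\|u_\delta-u\|_r\le c\delta^{t-r}$ for $0\le r<t$, and $\|u_\delta\|_\beta\le c\delta^{t-\beta}$. The function $u$ is continuous on $\overline\Omega$, and equals $g$ on $\partial\Omega$. We use (\ref{nodal}), and then (\ref{maxest}) with $k=r=0$, $\lambda=1$ and $q/2<s<t$, to obtain
$$
\|W_\delta\|_Z\le cM_{0,\delta}(u_\delta-u)\le c\delta^{t-1/2}.
$$
So $\|\Psi\|_s\le c\delta^{t-s}$ for $0\le s\le\beta$, which proves the last assertion.

In general, we only know that $u\in H^{3/2}(\Omega)$. Since smooth functions are dense in this space, (\ref{jackson}) implies that
\begin{equation}\label{littleo}
\|u_\delta-u\|_r=o(\delta^{3/2-r})\quad(0\le r\le3/2),\qquad\|u_\delta\|_\beta=o(\delta^{3/2-\beta}).
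\end{equation}
By Proposition~\ref{poleprop}, (\ref{feasest}) will follow if we show that $\|W_\delta\|_Z=o(\delta)$. The trace inequality gives
\begin{equation}\label{tracesmall}
\|W_\delta\|_\partial\le c\|u_\delta-u\|_0^{1/2}\|u_\delta-u\|_1^{1/2}=o(\delta).
\end{equation}
The functions $W_\delta$ converge in $H^{3/2}(\Omega)$, and $LW_\delta$ does not depend on $\delta$. By (\ref{jkest}), $\nabla W_\delta$ converges in $L^2(\partial\Omega)$ to a vector field ${\bf N}$. Thus, $W_\delta|_{\partial\Omega}$ converges in $H^1(\partial\Omega)$, and its limit is $0$ by (\ref{tracesmall}). Hence, ${\bf N}$ is normal to $\partial\Omega$ almost everywhere.

For $x,z\in\partial\Omega$ with $|z-x|\le\delta$, Taylor's formula shows that
$$
\frac{|W_\delta(z)|}\delta\le\frac{|W_\delta(x)|}\delta+|\nabla W_\delta(x)-{\bf N}(x)|+\frac{|{\bf N}(x)\cdot(z-x)|}\delta+\delta\sup_{|y-x|\le\delta}|\nabla^2EW_\delta(y)|.
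$$
We maximize over $z$, and take the $L^2(\partial\Omega)$ norm in $x$. The first two terms tend to $0$. The third is at most $|{\bf N}(x)|$, and tends to $0$ wherever $\partial\Omega$ has a tangent plane orthogonal to ${\bf N}(x)$. By Rademacher's theorem and dominated convergence, its norm tends to $0$. For the fourth term, (\ref{maxest}) and (\ref{littleo}) give
$$
\delta M_{2,\delta}(W_\delta)\le c\lambda\|W_\delta\|_{3/2}+c\lambda^{5/2-\beta}\delta^{\beta-3/2}\|W_\delta\|_\beta\le c\lambda+o(1)
$$
for each fixed $\lambda\in(0,1]$. So it also tends to $0$. In view of (\ref{nodal}), $\|W_\delta\|_Z=o(\delta)$.
\qed

\section{Proofs of the main results}\label{pfsect}

\noindent\textsc{Proof of Theorem~\ref{ratetheo}.}
Let $v_n$ be as in Theorem~\ref{feasible}; in the case $t=\beta$, take $v_n=u$. Since $v_n$ satisfies the constraints in (\ref{msn}), the function $w=u_n-v_n$ has $\|w\|_\beta\le c\|v_n\|_\beta$. Also, $w=0$ on $Z$ and $Lw=0$ on $Y$. By Proposition~\ref{stabprop} and (\ref{sampling}),
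$$
\|u_n-u\|_1\le\|v_n-u\|_1+c(h^{\beta-2}+\delta^{\beta-1})\|v_n\|_\beta .
$$
Both estimates follow.
\qed

\noindent\textsc{Proof of Theorem~\ref{maintheo}.}
By (\ref{rate1}), (a) implies (b). Suppose that (a) fails, so that $\tau_n=\delta_n^{\beta-3/2}h_n^{2-\beta}$ has a subsequence tending to $0$. In the construction of Section~\ref{roughsect}, we may then choose $n_k$ so that (\ref{sparse}) holds and $\e_k^{-3\beta}\tau_{n_k}\to0$. Let $\Omega$ be the domain (\ref{roughdomain}), and let $L=-\Delta$, $f=1$, $g=0$. We take any nodes with the given spacings, and write $n=n_k$, $\e=\e_k$, $\ell=\ell_k$.

The function $J_n1$ of Lemma~\ref{bump} satisfies the constraints. Together with (\ref{sampling}), this gives
\begin{equation}\label{cheap}
\|u_n\|_\beta\le ch^{2-\beta},\qquad\|\Delta u_n\|_0\le c.
\end{equation}
Let $x\in\partial\Omega$, let $P$ be the first order Taylor polynomial of $Eu_n$ at $x$, and let $\mu(x)=\sup_{|y-x|\le\ell}|\nabla^2Eu_n(y)|$. Since $u_n=0$ on $Z$, we have $|P|\le\ell^2\mu(x)$ at the boundary nodes within distance $\ell$ of $x$. Lemma~\ref{thicklemma} now gives $|u_n(x)|+|\nabla u_n(x)|\le c\e^{-1}\ell\mu(x)$.

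Put $X_k=\|u_n\|_\partial+\|\nabla u_n\|_\partial$. We apply (\ref{maxest}) to the second derivatives, with $r=3/2$, $s=\beta$ and $\lambda=\e^2$. Since $\ell=\delta/\e$, we get
\begin{align*}
X_k\le c\e^{-1}\ell M_{2,\ell}(u_n)&\le c\e\|u_n\|_{3/2}+c\e^{4-2\beta}\ell^{\beta-3/2}\|u_n\|_\beta\\
&\le c\e\|u_n\|_{3/2}+c\e^{-3\beta}\tau_n .
\end{align*}
By (\ref{jkest}) and (\ref{cheap}), $\|u_n\|_{3/2}\le c(1+X_k)$. Hence, $X_k\to0$, and the divergence theorem shows that $\int_\Omega\Delta u_{n_k}\to0$.

If $u_{n_k}$ converged to $u$ in the sense of distributions, then by (\ref{cheap}), $\Delta u_{n_k}$ would converge to $-1$ weakly in $L^2(\Omega)$. The integrals would then tend to $-|\Omega|$, a contradiction.
\qed

\noindent\textsc{Proof of Theorem~\ref{gentheo}.}
The first inequality in (\ref{residual}) is (\ref{samp2}) with $s=\gamma$. If $w\in g+V_n$, then $w+J_n(f-Lw)$ satisfies the constraints. So $e_n\le h^\gamma\tn w\tn+c\|f-Lw\|_Y$, and (\ref{samp1}) gives the second inequality. The choice $w=g$ shows that $e_n$ is bounded, and the choice $w=u_n$ shows that $d_n\le ce_n+o(1)$. This proves (a).

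For (b), we work along the given subsequence. By (a), $Lu_n\to Lu^*$ weakly in $L^2(\Omega)$. Put $U_n=h^\gamma u_n$. Being a minimizer, $u_n$ is orthogonal to every $w\in V_n$ with $Lw=0$ on $Y_n$.

\emph{Step 1: $U_n\to0$ weakly in $H^\beta(\XX)$.} Any weak limit point $U$ vanishes in $\Omega$, since $u_n$ is bounded in $L^2_{\rm loc}(\Omega)$. Its derivatives of order at most $m$ are continuous, so they vanish on $\overline\Omega$. Hence, $\ip{U_n}U=0$ for all $n$, and $U=0$. By Rellich's theorem, we also have $\|U_n\|_{\beta-1}\to0$.

\emph{Step 2: the multipliers.} Define $\Lambda_n:Y_n\to\RR^R$ by requiring that $\ip{\Lambda_n}a_Y=h^\gamma\ip{U_n}{J_na}$ for all $a$. Lemma~\ref{bump} gives $\|\Lambda_n\|_Y\le ce_n$. For $w\in V_n$, the function $w-J_n(Lw)$ is orthogonal to $U_n$, so that
\begin{equation}\label{euler}
h^\gamma\ip{U_n}w=\ip{\Lambda_n}{Lw}_Y,\qquad w\in V_n .
\end{equation}
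We spread each mass $h^q\Lambda_n(y)$ uniformly over the ball of radius $h/3$ about $y$. The resulting functions are bounded in $L^2(\XX)$. Passing to a further subsequence, let $\Lambda$ be their weak limit. Then
\begin{equation}\label{pairing}
\ip{\Lambda_n}{F_n}_Y\to\int_\Omega\Lambda\cdot F
\end{equation}
holds if $F_n=F\in C(\overline\Omega)$. It also holds if $F_n\to F$ in $L^2(\Omega)$ and $h^\gamma\|F_n\|_\gamma\to0$. To see this, approximate $F$ in $L^2$ by a smooth function $\tilde F$, and apply the first inequality in (\ref{sampling}) to $F_n-\tilde F$.

For a fixed $w\in H^\beta(\XX)$ with compact support in $\Omega$, (\ref{euler}) now gives
\begin{equation}\label{adjoint}
\int_\Omega\Lambda\cdot Lw=0 .
\end{equation}
Thus, $L^*\Lambda=0$. The choice $w=u_n-g$ in (\ref{euler}) gives the first statement in (\ref{structure}).

\emph{Step 3: the local energy.} Let $\phi\in C_c^\infty(\Omega)$. We claim that
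\begin{equation}\label{localenergy}
\tn\phi U_n\tn^2\to\int_\Omega\phi^2\Lambda\cdot\rho .
\end{equation}
The commutator $T=L\phi^2-\phi^2L$ is a differential operator of order at most $m-1$, with coefficients compactly supported in $\Omega$. So $Tu_n\to Tu^*$ in $L^2(\Omega)$, and $h^\gamma\|Tu_n\|_\gamma\to0$ by Step~1. Using Lemma~\ref{commlemma}, then (\ref{euler}) with $w=\phi^2u_n$, and then (\ref{pairing}), we obtain
\begin{align*}
\tn\phi U_n\tn^2&=\ip{U_n}{\phi^2U_n}+o(1)=\ip{\Lambda_n}{\phi^2f+Tu_n}_Y+o(1)\\
&=\int_\Omega\Lambda\cdot(\phi^2f+Tu^*)+o(1).
\end{align*}
On the other hand, we may take $w=\phi^2u_n$ in (\ref{adjoint}) and let $n\to\infty$. This gives $\int\Lambda\cdot(\phi^2Lu^*+Tu^*)=0$. Subtraction yields (\ref{localenergy}).

\emph{Step 4: two lower bounds for the local energy.} In this step, the constants are independent of $\phi$. Let $a=\phi\Lambda_n$. Since $J_na$ vanishes to order $m$ at the nodes, $L(\phi J_na)=\phi^2\Lambda_n$ on $Y_n$. By (\ref{euler}) and Lemmas~\ref{bump} and \ref{commlemma},
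$$
\|a\|_Y^2=\ip{U_n}{\phi h^\gamma J_na}=\ip{\phi U_n}{h^\gamma J_na}+o(1)\le c\tn\phi U_n\tn\,\|a\|_Y+o(1).
$$
Next, (\ref{samp2}) and Step~1 show that
$$
\|\phi Lu_n-\phi f\|_0\le ch^\gamma\|\phi Lu_n\|_\gamma+o(1)=c\|L(\phi U_n)\|_\gamma+o(1)\le c\tn\phi U_n\tn+o(1).
$$
The $L^2$ norm is weakly lower semicontinuous. So these two estimates and (\ref{localenergy}) imply that
$$
\int_\Omega\phi^2\bigl(|\Lambda|^2+|\rho|^2\bigr)\le c\int_\Omega\phi^2\Lambda\cdot\rho .
$$
Since $\phi$ is arbitrary, (\ref{structure}) follows. If $\rho=0$, then (\ref{structure}) gives $\Lambda=0$, and hence $e=0$. If $e=0$, then $\rho=0$ by (\ref{residual}).
\qed

\noindent\textsc{Proof of Theorem~\ref{polytheo}.}
By \cite[Chapter~2]{gr}, $u$ is the sum of a function in $H^2(\Omega)$ and of multiples of the singular functions $\zeta r^{\alpha'}\sin\alpha'\varphi$ at the reentrant corners, where $\alpha\le\alpha'<1$. We extend the angular factor smoothly to the whole circle. The resulting function has Fourier transform $O(|\xi|^{-2-\alpha'})$. Therefore, $u\in B^{1+\alpha}$.

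Theorem~\ref{feasible} gives $\tn u_n\tn\le c\delta^{1+\alpha-\beta}$, that is, $e_n\le c\theta_n$. We also know that $e_n\le c$. In the other direction, (\ref{residual}) and Proposition~\ref{dualprop} give
$$
0<\int_\Omega pf=\int_\Omega p(f+\Delta u_n)-\int_\Omega p\,\Delta u_n\le ce_n(1+\theta_n^{-1})+o(1).
$$
This proves (\ref{normorder}). If $\theta_n\to0$, then $\|u_n-u\|_1\le c(\delta_n^\alpha+\theta_n)\to0$ by (\ref{rate2}).

In all cases, $\Delta u_n$ is bounded in $L^2(\Omega)$, and Proposition~\ref{stabprop} shows that $u_n$ is bounded in $H^1(\Omega)$. By interior regularity, $u_n$ is bounded in $H^2_{\rm loc}(\Omega)$, and hence precompact in $H^1_{\rm loc}(\Omega)$. Let $u^*$ be a limit along a subsequence on which $\theta_n$ is bounded away from $0$. By (\ref{normorder}), we may assume that $e_n\to e>0$. The function $\Lambda$ in (\ref{structure}) is then harmonic and not identically $0$, so it is nonzero almost everywhere. By (\ref{structure}), the same is true of $\rho=f+\Delta u^*$. In particular, $u^*\ne u$.
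\qed

\noindent\textsc{Proof of Corollary~\ref{strongcor}.}
Let $w\in V_n$. The trace theorem bounds $B_jw$ in $H^{\beta-\mu_j-1/2}(\Gamma_j)$ by $c\tn w\tn$. The sampling inequality, used in local coordinates, then bounds it in $L^2(\Gamma_j)$ by $ch^{\beta-\mu_j-1/2}\tn w\tn$. By interpolation, $[w]\le ch^\gamma\tn w\tn$. In particular, $[u_n-g]\le ce_n+o(1)$.

Let $u$ be a strong solution, with approximating sequence $w_k$. Since $V\subset V_n$, we have $\limsup_nd_n\le\|Lw_k-f\|_0$ for every $k$. Hence, $e_n\to0$. The a priori estimate and (\ref{residual}) give
$$
\limsup_n\|u_n-w_k\|_{m-1}\le c\|Lw_k-f\|_0 .
$$
Letting $k\to\infty$, we obtain (a).

In the situation of (b), Theorem~\ref{gentheo} shows that $e_n\to0$ along the subsequence. So $\|Lu_n-f\|_0\to0$ and $[u_n-g]\to0$. Hence, there are $w_n\in g+V$ with $\|w_n-u_n\|_m\to0$. Then $Lw_n\to f$ in $L^2(\Omega)$, and $w_n$ is a Cauchy sequence in $H^{m-1}(\Omega)$ by the a priori estimate. Its limit is the given solution.
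\qed

\section{Conclusions}

Minimum Sobolev norm collocation solves the elliptic Dirichlet problem with smooth data on all Lipschitz domains exactly when $h^{\beta-2}=O(\delta^{\beta-3/2})$. No singular basis functions, weights or weak formulation are needed. It is enough to use fewer boundary nodes, and this can be done without losing the usual order for smooth solutions. For general systems, the computable quantity $h^{\beta-m}\tn u_n\tn$ decides whether a limit of the method is a solution.

We have treated only Hilbert space norms, and Theorems~\ref{polytheo} and \ref{gentheo} concern exact minimizers. The corresponding thresholds for the $L^p$ norms allowed in \cite{cgm}, and for other boundary conditions, are not determined here.

\end{document}
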